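\documentclass[nopreprintline,3p,twocolumn]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\newcommand{\Skip}{\texttt{skip}}
\newcommand{\pop}{\texttt{pop}}
\newcommand{\push}{\texttt{push}}
\newcommand{\pat}{\texttt{pat}}
\newcommand{\pos}{\texttt{pos}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\At}{\mathit{At}}
\newcommand{\com}{\mathit{com}}
\newcommand{\done}{\Rightarrow}
\newcommand{\cd}[2]{\langle #1\rangle_{#2}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Reduction of Register Pushdown Systems \\
  with Freshness Property to Pushdown Systems}
\author{Claude}
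\date{Autonomous unpublished manuscript}

\begin{abstract}
A register pushdown system (RPDS) is a pushdown system (PDS) that keeps
values from an infinite domain in its stack and in finitely many registers.
Takata, Senda and Seki reduced linear temporal logic (LTL) model checking
of RPDS with regular valuations to the same problem for PDS, by means of a
bisimulation. They assume that the RPDS and the register automata defining
the valuation have the freshness property, and that the starting
configuration is proper, i.e., consistent with that property. Their proof
composes equivalence relations and is carried out in Coq.
This paper gives a short, self-contained proof of their theorem, with the
same assumptions and the same size bounds. We write a configuration as one
word and replace each data value by the distance to its next occurrence.
A transition then becomes a prefix rewriting, and properness bounds the
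finite distances. No composition operator is needed, and one simulation
argument covers push, pop and skip. We also give a direct proof of their
companion result that the problem is undecidable without freshness.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Pushdown systems (PDS) describe the control flow of recursive programs,
and they can be model checked against linear temporal logic
(LTL)~\cite{BEM97}. This remains possible under regular valuations, where
the truth of an atomic proposition is decided by a finite automaton that
reads the whole stack~\cite{EKS03}.

Data can be added to a PDS in the manner of register automata
(RA)~\cite{KF94}. The resulting register pushdown systems (RPDS) store
values from an infinite domain and compare them for equality. Murawski,
Ramsay and Tzevelekos~\cite{MRT17} showed that reachability for such
systems is EXPTIME-complete, and that $3k$ values suffice to decide it
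when there are $k$ registers. Senda, Takata and Seki~\cite{STS21-LTL}
studied LTL model checking with valuations given by backward-deterministic
RA\@.

Takata, Senda and Seki~\cite{TSS22} allowed nondeterministic RA and assumed
the freshness property, which says that a value loaded into a register is
either copied from a register or the stack top, or is fresh. Their main
theorem turns an RPDS with this property, started in a proper
configuration, into a bisimilar PDS\@. The same encoding turns the RA of
the valuation into finite automata, so the model checking problem reduces
to that of~\cite{EKS03}. The construction, which originates
in~\cite{STS21-ICTAC}, stores equivalence relations on the stack. It updates
them by three inference rules that use two composability predicates, two
composition operators and a further operator for push. The bisimulation
\cite[Proposition~4]{TSS22} is verified in a separate Coq development.

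In this paper, we prove that theorem with a different PDS, which obeys the
same size bounds (Theorem~\ref{th:main} and Proposition~\ref{prop:size}).
We write the registers and the stack as one word, and replace every letter
by the distance to its next occurrence. A transition rewrites a prefix of
the word. Every letter it writes is either fresh or a copy of a letter of
the old prefix, so the new distances are determined by the old ones. Thus
the encoded transitions are already those of a pushdown system. Properness
makes its states and stack symbols finite in number.

The proof is simpler in three respects.
(i)~No operation on equivalence relations has to be defined or shown
correct.
(ii)~The PDS is given by one inference rule, which makes one direction of
the bisimulation immediate.
(iii)~The other direction follows from one locality lemma, which treats the
three stack commands at once.
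The reduction relies on no external result.

It was also shown in~\cite{TSS22} that the problem is undecidable without
freshness, by appeal to the undecidability of universality for
RA~\cite{NSV04}. We derive this directly from two-counter machines
(Theorem~\ref{th:undecidable}). The reduction to PDS does not depend on
that part.

The models, the notion of properness and both results are taken
from~\cite{TSS22}. So is the plan of describing each stack cell relative to
the one below it and keeping the newest description in the control state.
A related symbolic semantics for recursive programs with object creation
was given by Rot, de~Boer and Bonsangue~\cite{RBB13}. The distance code is
the mirror image of Baker's \emph{prev} encoding from parameterized string
matching~\cite{Bak96}. Our contribution is to observe that this code makes
the simulation almost immediate.

Sections~\ref{sec:prelim} and~\ref{sec:rpds} fix notation and recall the
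models. Section~\ref{sec:mc} states the model checking problem and proves
its undecidability in general. Section~\ref{sec:fresh} treats freshness and
properness. Section~\ref{sec:sim} contains the reduction, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

We write $\N$ for the positive integers and $[n]$ for $\{1,\ldots,n\}$.
The letters of a finite word $x$ are $x(1),\ldots,x(|x|)$, and $a\in x$
means that $a$ is one of them. The position of the first occurrence of $a$
in $x$ is $\pos_x(a)$, with $\pos_x(a)=\infty$ if $a\notin x$. Stacks are
written with the top on the left.

\subsection{Linear temporal logic}

LTL formulas over a finite set $\At$ of atomic propositions are built from
Boolean connectives, next and until, with the usual
semantics~\cite{EKS03}. The reduction uses only the fact that a formula is
true or false of each infinite word over $2^{\At}$. The formula
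$\Diamond A$ says that some letter of the word contains~$A$.

\subsection{Pushdown systems and finite automata}

\begin{definition}
A \emph{PDS} over a finite alphabet $\Gamma$ is a pair $(P,\Delta)$ of a
finite set of states and a set of rules $(p,\gamma)\to(q,\tau)$. Here
$p,q\in P$, $\gamma\in\Gamma$, and $\tau$ is $\varepsilon$ (pop), $\gamma$
(skip), or $\gamma'\gamma$ with $\gamma'\in\Gamma$ (push). The
\emph{instantaneous descriptions} (IDs) are the elements of
$P\times\Gamma^*$. The rule above gives the steps
$(p,\gamma v)\done(q,\tau v)$ for all $v\in\Gamma^*$. A \emph{run} is an
infinite sequence $c_0\done c_1\done\cdots$ of IDs.
\end{definition}

\begin{definition}
A \emph{nondeterministic finite automaton} (NFA) $\calA=(Q,I,F,\delta)$ is
a PDS $(Q,\delta)$ whose rules all pop, together with $I,F\subseteq Q$.
The IDs $(q,\varepsilon)$ with $q\in F$ are \emph{accepting}. The language
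$L(\calA)$ consists of the IDs that have their state in $I$ and can reach
an accepting ID\@.
\end{definition}

\subsection{Equality patterns}

Fix a countably infinite set $D$ of \emph{data values}. An
\emph{assignment} to $k$ registers is a word $\theta\in D^k$. The
\emph{pattern} of $x\in D^*$ is the equivalence relation
\[
  \pat(x)=\{(i,j)\mid x(i)=x(j)\}
\]
on its positions. Let $\Phi_k$ and $\Phi'_k$ be the sets of patterns of
words of length $2k+1$ and $k$, respectively.

\section{Register pushdown systems and register automata}
\label{sec:rpds}

\begin{definition}
A \emph{$k$-RPDS} is a pair $(P,\Delta)$ of a finite set of states and a
set of rules $(p,\phi)\to(q,\com)$. Here $p,q\in P$, $\phi\in\Phi_k$, and
$\com$ is $\pop$, $\Skip$, or $\push(j)$ with $j\in[k]$. The IDs are the
elements of $P\times D^k\times D^*$. The rule above gives a step
$(p,\theta,du)\done(q,\theta',tu)$ whenever
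$\pat(\theta d\theta')=\phi$, where $t$ is $\varepsilon$, $d$, or
$\theta'(j)d$ for the three commands, respectively. Runs are defined as for
PDS\@.
\end{definition}

Any Boolean combination of equalities among the letters of
$\theta d\theta'$ can serve as a guard, by listing the patterns that
satisfy it.

\begin{definition}
A \emph{$k$-RA} $\calA=(Q,I,\xi,\delta)$ is a $k$-RPDS $(Q,\delta)$ whose
rules all pop, together with $I\subseteq Q$ and
$\xi\subseteq Q\times\Phi'_k$. The IDs $(q,\theta,\varepsilon)$ with
$(q,\pat(\theta))\in\xi$ are \emph{accepting}, and $L(\calA)$ is defined as
for NFA\@.
\end{definition}

\section{LTL model checking with regular valuations}
\label{sec:mc}

\begin{definition}
A \emph{regular valuation} $\Lambda$ for a $k$-RPDS $\calP=(P,\Delta)$ is
specified by $k$-RA $\calA_A=(Q_A,P,\xi_A,\delta_A)$, one for each
$A\in\At$. It labels an ID $c$ of $\calP$ with
\[
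  \Lambda(c)=\{A\in\At\mid c\in L(\calA_A)\}.
\]
An instance of the \emph{LTL model checking problem} is a tuple
$(\calP,\Lambda,\varphi,c_0)$, where $\varphi$ is an LTL formula and $c_0$
is an ID\@. It asks whether $\Lambda(c_0)\Lambda(c_1)\cdots$ satisfies
$\varphi$ for every run $c_0\done c_1\done\cdots$ of~$\calP$.
\end{definition}

With a PDS in place of $\calP$ and NFA in place of the RA, this problem is
decidable~\cite{EKS03}. For RPDS it is not. In the following proof, distinct
data values serve as numerals, a device also used in~\cite{NSV04}.

\begin{theorem}[\cite{TSS22}]\label{th:undecidable}
For RPDS with the semantics of Section~\ref{sec:rpds}, LTL model checking
with regular valuations is undecidable.
\end{theorem}

\begin{proof}
An instruction of a two-counter machine $M$ halts, increments a counter, or
branches on whether a counter is zero and decrements it if it is not. It is
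undecidable whether $M$ halts from zero counters~\cite{Min67}.

We build a 5-RPDS that executes one non-halting instruction per step. Its
state records the next instruction and the increment or decrement just
made, if any. Initially the stack is a single value $e_0$, which all
registers hold. Counter $i\in\{1,2\}$ is regarded as zero when registers
$i$ and $3$ agree. To increment or decrement it, the RPDS moves the content
of register $i$ to register~4 and loads an arbitrary value into
register~$i$. Every step also loads an arbitrary value into register~5 and
pushes it. Registers are otherwise unchanged.

Let the proposition $E$ hold in an ID with assignment $\theta$ iff the
stack contains consecutive letters $ab$ such that
\begin{enumerate}[label=(\alph*),nosep]
\item $b=\theta(5)$; or
\item counter $i$ was just incremented, $b=\theta(4)$ and
  $a\ne\theta(i)$; or
\item counter $i$ was just decremented, $a=\theta(4)$ and
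  $b\ne\theta(i)$.
\end{enumerate}
An RA checks this by guessing the position of $ab$, without changing its
registers.

After $n$ steps the stack has the form $e_n\cdots e_0$, and
$\theta(5)=e_n$. Condition~(a) has never held iff these values are
distinct. Suppose they are, and that step $n$ updates a counter whose
register held $e_m$ with $m<n$. An increment avoids~(b) iff it loads
$e_{m+1}$. A decrement, for which $m>0$, avoids~(c) iff it loads $e_{m-1}$.
By induction, the step sequences avoiding $E$ are exactly those that keep
the stack values distinct and follow the computation of $M$, with $e_m$
standing for $m$. Since runs are infinite, all runs satisfy $\Diamond E$
iff $M$ halts.
\qed
\end{proof}

\section{Freshness property and proper IDs}
\label{sec:fresh}

From now on, every RPDS and RA has the \emph{freshness property}; that is,
it has the following semantics from~\cite[Section~5]{TSS22}. A pushed value
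$d$ is stored along with the assignment $\eta$ current at that moment,
called the \emph{saved} assignment. We write this \emph{cell} as the word
$\eta d\in D^{k+1}$, and a stack as the concatenation of its cells. A rule
$(p,\phi)\to(q,\com)$ gives a step
\begin{equation}\label{eq:step}
  (p,\theta,su)\done(q,\theta',tu),
\end{equation}
where $s=\eta d$ is the top cell, iff
\begin{itemize}[nosep]
\item $\pat(\theta d\theta')=\phi$;
\item the letters of $\theta'$ that do not occur in $\theta d$, called
  \emph{fresh}, occur in no assignment saved in $su$; and
\item $t$ is $\varepsilon$, $s$, or $\theta'\,\theta'(j)\,s$ according as
  $\com$ is $\pop$, $\Skip$, or $\push(j)$.
\end{itemize}

\begin{definition}
An ID with current assignment $\theta_n$ and stack
$\theta_{n-1}d_{n-1}\cdots\theta_1d_1$ is \emph{proper} if
$d_i\in\theta_i$ for all $i<n$, and for each $a\in D$ the indices
$i\in[n]$ with $a\in\theta_i$ are consecutive.
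\end{definition}

The second condition says that a value of $\theta_l$ which occurs in some
$\theta_i$ with $i<l$ occurs in $\theta_{l-1}$. We restate it in terms of
words. The \emph{blocks} of an ID are its current assignment and its cells,
written from left to right. A value $a$ is \emph{shallow in} a stack $u$ if
$\pos_u(a)\in[k]\cup\{\infty\}$. Then an ID is proper iff
\begin{enumerate}[label=(P\arabic*),nosep,leftmargin=*]
\item every cell $\eta d$ satisfies $d\in\eta$, and
\item every letter of a block is shallow in the part of the stack to the
  right of that block.
\end{enumerate}
By~(P1), a fresh letter in a step~\eqref{eq:step} from a proper ID occurs
nowhere in $\theta su$.

As in~\cite{TSS22}, the starting ID $c_0$ is assumed to be proper. The next
lemma is stated there as an observation.

\begin{lemma}\label{lem:proper}
Every successor of a proper ID is proper.
\end{lemma}

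\begin{proof}
In~\eqref{eq:step}, only $\theta'$ and a newly pushed cell need checking.
Each $a\in\theta'$ is shallow in $su$, since it lies in $\theta$, equals
$d\in\eta$, or is fresh. This settles skip. It also settles push, because
the new cell consists of letters of $\theta'$ and begins with $\theta'$.
For pop, suppose $a\in u$. Being shallow in $su$, the value $a$ lies in
$s$, so it is shallow in $u$ by~(P2).
\qed
\end{proof}

\section{Simulation of an RPDS by a PDS}
\label{sec:sim}

\subsection{Bisimulation}

\begin{definition}
A relation $R$ between the IDs of two systems is a \emph{bisimulation} if
the following hold for all $(c_1,c'_1)\in R$.
\begin{enumerate}[label=(B\arabic*),nosep,leftmargin=*]
\item Each step $c_1\done c_2$ is matched by a step $c'_1\done c'_2$ with
  $(c_2,c'_2)\in R$.
\item Each step $c'_1\done c'_2$ is matched by a step $c_1\done c_2$ with
  $(c_2,c'_2)\in R$.
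\item If the systems are an RA and an NFA, then $c_1$ is accepting iff
  $c'_1$ is.
\end{enumerate}
We identify a function with its graph.
\end{definition}

\subsection{Encoding by distances}

For $x,u\in D^*$, the \emph{code} $\cd{x}{u}$ is the word of length $|x|$
over $\N\cup\{\infty\}$ whose $i$-th letter is the distance from position
$i$ to the next occurrence of $x(i)$ in $xu$. The distance is $\infty$ if
there is no such occurrence. Distances look only to the right, so
\begin{equation}\label{eq:concat}
  \cd{xy}{u}=\cd{x}{yu}\,\cd{y}{u}.
\end{equation}

\begin{lemma}\label{lem:code}
Let $x,y,u,v\in D^*$ with $|x|=|y|$. Then $\cd{x}{u}=\cd{y}{v}$ iff
$\pat(x)=\pat(y)$ and $\pos_u(x(i))=\pos_v(y(i))$ for all~$i$.
\end{lemma}

\begin{proof}
Start at position $i$ and keep moving right by the distance that
$\cd{x}{u}$ shows. This visits the later occurrences of $x(i)$ in $x$, and
then leaves $x$ for position $|x|+\pos_u(x(i))$, possibly $\infty$. So the
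code determines the pattern and the positions. Conversely, the $i$-th
distance is $j-i$ for the least $j>i$ with $x(j)=x(i)$, and it is
$|x|+\pos_u(x(i))-i$ if there is no such~$j$.
\qed
\end{proof}

The step~\eqref{eq:step} replaces the prefix $\theta s$ of the word
$\theta su$ by $\theta't$. The next lemma says that this can be done on
codes alone.

\begin{lemma}[Locality]\label{lem:local}
Fix a rule $r=(p,\phi)\to(q,\com)$. For proper IDs $(p,\theta,su)$ with top
cell $s$, the word $\cd{\theta s}{u}$ determines whether $r$ gives a
step~\eqref{eq:step}, and it determines $\cd{\theta't}{u}$ for every such
step.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:code}, we know the pattern of $\theta s=\theta\eta d$ and
the value of $\pos_u$ at each of its letters. The rule gives a step iff
$\phi$ restricted to $[k+1]$ is $\pat(\theta d)$, because the classes of
$\phi$ disjoint from $[k+1]$ can always be given distinct values outside
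$\theta su$. This proves the first claim.

For each letter of $\theta'$, the pattern $\phi$ either names a letter of
$\theta d$ that it equals, or shows that it is fresh. In the first case, it
inherits from that letter its equalities with $\theta s$ and its value of
$\pos_u$. In the second case, it equals no letter of $\theta s$, and its
value of $\pos_u$ is $\infty$. The equalities within $\theta'$ are also
given by $\phi$. So we know the pattern of $\theta's$ and the value of
$\pos_u$ at each of its letters. The word $\theta't$ is formed from the
letters of $\theta's$ at positions fixed by $\com$, so we know the same for
$\theta't$. By Lemma~\ref{lem:code}, this determines $\cd{\theta't}{u}$.
\qed
\end{proof}

\subsection{Construction of the PDS}

Define the finite sets
\[
  C_m=\{\cd{x}{z}\mid x\in D^m,\ z\in D^k\}.
\]
If every letter of $x$ is shallow in a stack $u$, then
$\cd{x}{u}\in C_{|x|}$: take for $z$ the first $k$ letters of $u$, or
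values outside $x$ if $u$ is empty. For a proper ID of any $k$-RPDS or
$k$-RA, put
\[
  R(p,\theta,u)=\bigl((p,\cd{\theta}{u}),\ \cd{u}{\varepsilon}\bigr),
\]
where $\cd{u}{\varepsilon}$ is cut into pieces of length $k+1$. By~(P2)
and~\eqref{eq:concat}, $\cd{\theta}{u}$ lies in $C_k$ and every piece lies
in $C_{k+1}$.

Given a $k$-RPDS $\calP=(P,\Delta)$, let $\calP'=(P',\Delta')$ have the
states $P'=P\times C_k$ and the stack alphabet $C_{k+1}$. Its rules are the
codes of the steps~\eqref{eq:step} of $\calP$. That is, $\Delta'$ is
generated by the inference rule
\begin{equation*}
\begin{array}{c}
  (p,\theta,su)\text{ is proper}\qquad (p,\theta,su)\done(q,\theta',tu)
  \\ \hline
  ((p,\cd{\theta}{su}),\cd{s}{u})\to((q,\cd{\theta'}{tu}),\cd{t}{u})
\end{array}
\end{equation*}
and we say that the step \emph{yields} the rule below the line. This is a
legitimate PDS rule. Its states and symbols lie in the required sets by
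Lemma~\ref{lem:proper}, and by~\eqref{eq:concat} the word $\cd{t}{u}$ is
$\varepsilon$, $\cd{s}{u}$, or $\gamma'\cd{s}{u}$ for one symbol $\gamma'$.

Given a $k$-RA $\calA_A=(Q_A,P,\xi_A,\delta_A)$, the same construction
turns $(Q_A,\delta_A)$ into a PDS $(Q'_A,\delta'_A)$ whose rules all pop.
We make it an NFA $\calA'_A$ with initial states $P'$ and final states
\[
  F_A=\{(q,\cd{\theta}{\varepsilon})\mid (q,\pat(\theta))\in\xi_A\}.
\]
If the RA $\calA_A$ specify $\Lambda$, let $\Lambda'$ be the regular
valuation for $\calP'$ specified by the NFA $\calA'_A$.

\begin{theorem}\label{th:main}
Let the $k$-RPDS $\calP$ and the $k$-RA $\calA_A$ $(A\in\At)$ have the
freshness property. The function $R$, defined on proper IDs, is a
bisimulation between $\calP$ and $\calP'$, and between $\calA_A$ and
$\calA'_A$ for each $A$. For every proper ID $c_0$ and LTL formula
$\varphi$, the instances $(\calP,\Lambda,\varphi,c_0)$ and
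$(\calP',\Lambda',\varphi,R(c_0))$ have the same answer.
\end{theorem}

\begin{proof}
Let $c_1$ be proper. If $c_1\done c_2$ is the step~\eqref{eq:step}, then
$c_2$ is proper by Lemma~\ref{lem:proper}, and \eqref{eq:concat} gives
\begin{align*}
  R(c_1)&=\bigl((p,\cd{\theta}{su}),\ \cd{s}{u}\cd{u}{\varepsilon}\bigr),\\
  R(c_2)&=\bigl((q,\cd{\theta'}{tu}),\ \cd{t}{u}\cd{u}{\varepsilon}\bigr).
\end{align*}
So the rule that this step yields takes $R(c_1)$ to $R(c_2)$. This
proves~(B1).

Conversely, suppose that $R(c_1)\done c'_2$ by a rule $r'$. Then the stack
of $c_1$ is nonempty, say $c_1=(p,\theta,su)$. The rule $r'$ is yielded by a
step that applies some rule $r$ to some proper ID
$(p,\bar\theta,\bar s\bar u)$. The left side of $r'$ matches $R(c_1)$, so
$\cd{\bar\theta\bar s}{\bar u}=\cd{\theta s}{u}$ by~\eqref{eq:concat}. By
Lemma~\ref{lem:local} and~\eqref{eq:concat}, $r$ also gives a step
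$c_1\done c_2$, and this step yields the same rule $r'$. Hence
$c'_2=R(c_2)$ by the previous paragraph. This proves~(B2).

Both arguments apply to $\calA_A$ as well. Condition~(B3) holds because $R$
preserves the stack height and $\cd{\theta}{\varepsilon}$ determines
$\pat(\theta)$.

It follows that a proper ID $c$ of $\calP$ lies in $L(\calA_A)$ iff $R(c)$
lies in $L(\calA'_A)$; that is, $\Lambda(c)=\Lambda'(R(c))$. By (B1)
and~(B2), $R$ maps the runs from $c_0$ onto the runs from $R(c_0)$. The two
sets of runs therefore carry the same words over $2^{\At}$.
\qed
\end{proof}

\begin{example}
Let $k=2$, and let $a,b,d,e$ be distinct values. Consider the proper ID
with state $p$, assignment $bd$ and cells $dbd$ and $aba$. Its word and its
distances are
\[
\begin{array}{cc|ccc|ccc}
  b&d&d&b&d&a&b&a\\
  3&1&2&3&\infty&2&\infty&\infty
\end{array}
\]
Suppose that a pop rule enters state $q$, moves the content of register~1
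to register~2, and loads the fresh value $e$ into register~1. The result is
\[
\begin{array}{cc|ccc}
  e&b&a&b&a\\
  \infty&2&2&\infty&\infty
\end{array}
\]
This step yields the rule
\[
  ((p,3\,1),\ 2\,3\,\infty)\to((q,\infty\,2),\ \varepsilon).
\]
The lower cell need not be read to find the new distance of $b$. The moves
$1\mapsto4\mapsto7$ already show that $b$ is its second letter.
\end{example}

\subsection{Size and time complexity}

\begin{proposition}\label{prop:size}
The PDS $\calP'$ has at most $|\Phi_k|$ stack symbols, and
\begin{align*}
  |P'|&\le|P|\,|\Phi_k|, & |\Delta'|&\le|\Delta|\,|\Phi_k|^2,\\
  |Q'_A|&\le|Q_A|\,|\Phi_k|, & |\delta'_A|&\le|\delta_A|\,|\Phi_k|^2.
\end{align*}
For an instance of size $N$, the reduction of Theorem~\ref{th:main} can be
computed in time $2^{O(k\log k)}N^{O(1)}$.
\end{proposition}

\begin{proof}
The code $\cd{x}{z}$ depends only on $\pat(xz)$ and $|x|$, so $C_k$ and
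$C_{k+1}$ have at most $|\Phi_k|$ elements each. By Lemma~\ref{lem:local},
a yielded rule is determined by its left side and the original rule. This
gives the bounds.

In a proper ID $(p,\theta,su)$, a letter of $\theta s$ that occurs in $u$
occurs in the top cell of $u$. So deleting all cells but the top two
preserves $\cd{\theta s}{u}$, and it clearly preserves properness. By
Lemma~\ref{lem:local}, every rule is therefore yielded by a step from a
proper ID with at most two cells. Such a step involves at most $4k$ values.
Permuting $D$ preserves steps, properness and codes, so these values can be
drawn from a fixed set of size $4k$. This leaves $2^{O(k\log k)}$ candidate
steps to examine for each original rule. The sets $C_k$, $C_{k+1}$ and $F_A$
are listed in the same way, and $R(c_0)$ is computed from its definition.
\qed
\end{proof}

The bounds on $|P'|$, $|\Delta'|$ and $|Q'_A|$ are those
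of~\cite[Section~6.4]{TSS22}, where $|\Phi_k|=2^{O(k\log k)}$. The running
time derived there from~\cite{EKS03} thus applies unchanged. It is
\[
  O\Bigl(|P'|^2\,|\Delta'|\,2^{O(|\varphi|)}\prod_{A\in\At}|Q'_A|\Bigr)
\]
provided that each $\calA'_A$ is deterministic when it reads the stack from
the bottom. As in~\cite{TSS22}, any other $\calA'_A$ must first be
determinized in that direction, which may enlarge it exponentially. In
either case, the problem is decidable under the freshness property for
proper starting IDs.

\section{Conclusion}
\label{sec:concl}

We have given a short proof of the theorem of Takata, Senda and Seki that,
under the freshness property and from a proper starting ID, LTL model
checking of RPDS with regular valuations reduces to that of PDS through a
bisimulation. The distance code gives each assumption its own role.
Freshness, together with~(P1), makes a step a function of a prefix of the
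code. Condition~(P2), which the proof of the locality lemma does not use,
makes the set of such prefixes finite. Without freshness, the stack can
serve as a list of numerals and the problem becomes undecidable.

\end{document}
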